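\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{fed}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exl}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PQ}{\operatorname{Pr}_Q}

\begin{document}

\title{Switching subgradient methods without the optimal value or the problem constants for quasiconvex minimization with inequality constraints and a sharp minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent UDC 519.85

\begin{abstract}
We minimize a quasiconvex function under a $\mu$-weakly convex constraint. Both functions are $M$-Lipschitz, and the problem has a conditional sharp minimum with constant $\alpha$. The switching method of Puchinin, Korolkov, Stonyakin, Alkousa and Vyguzov converges linearly from points closer than $\alpha/\mu$ to the solution set if the optimal value $f^*$ is known. With an inexact value, it is only guaranteed to reach a neighbourhood of this set. We construct a method whose only input is the starting point. It converges to the solution set itself from every point closer than $2\alpha/\mu$, and after $N$ oracle calls the squared distance is at most $(1+\alpha^2/M^2)^{-N+o(N)}$. The radius $2\alpha/\mu$ cannot be enlarged. The method needs at most $(2M^2/\alpha^2+1+o(1))\ln(1/\varepsilon)$ calls to reach distance $\varepsilon$. In high dimension every deterministic method needs at least $(2M^2/\alpha^2-2-o(1))\ln(1/\varepsilon)$ calls, even if it knows $f^*$ and all the constants.
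\end{abstract}

\noindent\textbf{Keywords:} switching subgradient method, sharp minimum, quasiconvex function, weakly convex constraint, Polyak step, parameter-free method.

\section{Introduction}

A classical way to handle a constraint $g(x)\le0$ in nonsmooth minimization is due to Polyak \cite{Polyak67}. One makes a productive step along a subgradient of the objective $f$ when the constraint is nearly satisfied, and a nonproductive step along a subgradient of $g$ when it is not. If the minimum is sharp, subgradient methods can converge geometrically, but the usual step rules need additional information. The Polyak step \cite{Polyak69} uses the optimal value $f^*$. Geometrically decreasing steps \cite{Goffin} and their recent distance-certified version \cite{WZ} use the sharpness constant. Both classical rules extend to weakly convex functions \cite{Davis}.

The same alternative appears for quasiconvex problems with constraints. The restarts of \cite{Ablaev} use the constant $\alpha$ of a conditional sharp minimum. Puchinin, Korolkov, Stonyakin, Alkousa and Vyguzov \cite{Source} use instead the Lipschitz constant of $f$ and a number $\overline f$ such that
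\[
f(x_k)-\overline f=c(x_k)\,(f(x_k)-f^*),\qquad c(x_k)\in[C,2-C],\quad 0<C\le1,
\]
at all iterates. Let $g$ be $\mu$-weakly convex and let $M$ be a common Lipschitz constant of $f$ and $g$. Theorem~2 of \cite{Source} applies to starting points closer than $C\alpha/\mu$ to the solution set $X_*$. It gives the asymptotic factor $1-C^2\alpha^2/M^2$ per step for the squared distance to $X_*$. Unless $\overline f=f^*$, however, the displayed relation fails near $X_*$, so the guarantee stops at a fixed accuracy.

Methods that need neither $f^*$ nor the growth constant have been developed for convex problems. They include restart schemes \cite{RG,ACN,WG} and bundle-level methods \cite{JTZ,LZ}. For convex constrained problems with a conditional sharp minimum and a known strictly feasible point, the method of \cite{Lin} has complexity $O(M^2\alpha^{-2}\ln^3(1/\varepsilon))$. These analyses rely on convexity. A quasiconvex objective may be almost flat far from its minimum, so its subgradients give no lower bounds on $f^*$. A weakly convex constraint may create false local solutions arbitrarily close to $X_*$.

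Our aim is to remove $\overline f$ and all other inputs from the theorem of \cite{Source}, while keeping its problem class and almost exactly its best rate. The main result, Theorem~\ref{t:main}, gives
\[
\limsup_{N\to\infty}\ \operatorname{dist}(x_N,X_*)^{2/N}\le 1-\frac{\alpha^2}{M^2+\alpha^2}
\qquad\text{whenever}\qquad \operatorname{dist}(x_0,X_*)<\frac{2\alpha}{\mu},
\]
together with bounds for finite $N$ that are uniform over the class. We do not know of an earlier method for this class that converges linearly to $X_*$ with both $f^*$ and $\alpha$ unknown.

Five sections and a conclusion follow.

Section~2 states the assumptions and collects elementary inequalities.

Section~3 treats known constants and unknown $f^*$. It introduces a step that interpolates between the productive and the nonproductive one and attains the factor above.

Section~4 shows that the error of a point can be measured at a much smaller cost than it takes to reach that error. The main device is a bisection over length scales, guided by the number of productive steps in a switching run.

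Section~5 combines these two tools and proves the main theorem.

Section~6 gives lower bounds for the rate and shows that the radius $2\alpha/\mu$ is best possible.

\section{Problem statement and preliminary facts}

We consider the problem
\begin{equation}\label{problem}
f(x)\to\min,\qquad g(x)\le0,\quad x\in Q,
\end{equation}
where $Q\subset\RR^n$ is closed and convex, $f$ and $g$ are $M$-Lipschitz on $Q$, $f$ is quasiconvex, and $g+\frac\mu2\|\cdot\|^2$ is convex on $Q$ for some $\mu\ge0$. The norm is Euclidean, and $\PQ$ is the projection onto $Q$. We use without comment that projection does not increase the distance to points of $Q$. The solution set $X_*$ is nonempty and need not be a single point. Put $d(x)=\operatorname{dist}(x,X_*)$ and $g_+=\max\{g,0\}$.

One oracle call at $x\in Q$ returns $f(x)$, $g(x)$, a vector $\nabla g(x)$ with
\begin{equation}\label{weak}
\|\nabla g(x)\|\le M,\qquad g(y)\ge g(x)+\ip{\nabla g(x)}{y-x}-\tfrac\mu2\|y-x\|^2\quad(y\in Q),
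\end{equation}
and a normalized subgradient $u(x)$ of $f$. All we require of $u$ is that $\|u(x)\|\le1$ and that, whenever $f(x)>f^*$,
\begin{align}
\ip{u(x)}{x-y}&\ge0 &&\text{for all }y\in Q\text{ with }f(y)<f(x),\label{normal}\\
M\ip{u(x)}{x-x_*}&\ge f(x)-f^* &&\text{for all }x_*\in X_*.\label{depth}
\end{align}
In \cite{Source}, $u=\nabla f/\|\nabla f\|$ for a nonzero Clarke subgradient $\nabla f$, and \eqref{depth} is Lemma~1 of that paper. If $f$ is quasiconvex and $M$-Lipschitz on $\RR^n$, any unit normal at $x$ to $\{f<f(x)\}$ has both properties. Indeed, $f\ge f(x)$ on the corresponding hyperplane, which lies at distance $\ip{u(x)}{x-x_*}$ from $x_*$.

\begin{fed}[see \cite{Lin,Ablaev,Source}]
Problem \eqref{problem} has a conditional sharp minimum with constant $\alpha>0$ if
\begin{equation}\label{sharp}
\max\{f(x)-f^*,\,g(x)\}\ge\alpha\,d(x)\qquad(x\in Q).
\end{equation}
\end{fed}

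We assume \eqref{sharp} and put $\kappa=M/\alpha$. We also assume $\kappa\ge1$, which is automatic if $Q\ne X_*$.

\begin{exl}
Let $Q=[0,1]$, $f(x)=x$, $g(0)=0$, and $g(x)=(x-2^{-k-1})(2^{-k}-x)$ on $[2^{-k-1},2^{-k}]$ for $k\ge0$. Then $g(x)+x^2$ is a piecewise linear interpolant of $x^2$, so the assumptions hold with $\mu=2$, $M=\alpha=1$ and $X_*=\{0\}$. There is no strictly feasible point. Every $2^{-k}$ is an isolated feasible point, and hence a local solution.
\end{exl}

\begin{lem}\label{l:basic}
Let $x\in Q$ and let $x_*$ be a nearest point of $X_*$.
\begin{enumerate}
\item[(a)] If $g(x)<\alpha d(x)$, $d(x)\le R$, $h\ge0$ and $R\ge\max\{\kappa,\sqrt2\}\,h$, then $\|x-hu(x)-x_*\|^2\le R^2-h^2$.
\item[(b)] If $\lambda\ge\kappa+1$, then $\alpha d(x)\le f(x)+\lambda g_+(x)-f^*\le(1+\lambda)Md(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $d=d(x)$.

(a) By \eqref{sharp} and \eqref{depth}, $\ip{u(x)}{x-x_*}\ge d/\kappa$; this is trivial if $d=0$. So the left side is at most $d^2-2hd/\kappa+h^2$. This is a convex function of $d$, and it is at most $R^2-h^2$ both at $d=0$ and at $d=R$.

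(b) The upper bound follows from the Lipschitz property. If $g(x)<\alpha d$, the lower bound follows from \eqref{sharp}. Otherwise the middle expression is at least $-Md+\lambda\alpha d\ge\alpha d$.
\end{proof}

The penalty function in (b) need not be quasiconvex or weakly convex. We use it only to compare points.

For a parameter $G>0$ define
\[
v(x)=\frac{\nabla g(x)}{\max\{\|\nabla g(x)\|,G\}},\qquad
b(x)=\frac{g_+(x)}{\max\{\|\nabla g(x)\|,G\}}.
\]
Thus $x-b(x)v(x)$ is the Polyak step for the constraint, safeguarded against small subgradients.

\begin{lem}\label{l:g}
Let $G\le M$ and $x\in Q$, and let $x_*$ be a nearest point of $X_*$. If $g(x)\ge\alpha d(x)$, then $b(x)\ge d(x)/\kappa$. If $b(x)>0$, then
\begin{equation}\label{gw}
\ip{v(x)}{x-w}\ge b(x)-G^{-1}\bigl(g_+(w)+\tfrac\mu2\|x-w\|^2\bigr)\qquad(w\in Q).
\end{equation}
For $0\le a\le b(x)$,
\begin{equation}\label{gstep}
\|x-av(x)-x_*\|^2\le d(x)^2-a^2+\mu a\,d(x)^2/G.
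\end{equation}
\end{lem}
\begin{proof}
The denominator in $v$ and $b$ lies in $[G,M]$. This gives the first claim and, with \eqref{weak}, the second. For the third, expand the square and use $\|v(x)\|\le1$ and \eqref{gw} with $w=x_*$.
\end{proof}

\section{Switching subgradient methods for problems with known constants and an unknown optimal value}

At an infeasible point we cannot tell which term attains the maximum in \eqref{sharp} unless we know $f^*$. We therefore look for one step that works in both cases. It starts from the Polyak step for $g$ and moves towards the productive step just far enough. Convex combinations of the two directions have been used before under the name of soft switching \cite{UMH}. Here the weight is chosen from the geometry of the two steps.

\begin{algorithm}[ht]
\caption{$\mathrm{Soft}(z,R,K,m)$, with parameters $G>0$ and $\delta\ge0$.}\label{a:soft}
\begin{algorithmic}[1]
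\FOR{$m$ steps}
\STATE $h\gets R\sqrt{(1+\delta)/K}$, \ $a\gets\min\{h,b(z)\}$, \ $u\gets u(z)$, \ $v\gets v(z)$;
\STATE let $t$ be the largest number in $[0,1]$ with $t\|hu-av\|^2\le h^2-a^2$;
\STATE $s\gets(1-t)av+thu$, \ $z\gets\PQ(z-s)$, \ $R\gets R\sqrt{1-1/K}$;
\ENDFOR
\RETURN $z$.
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{t:soft}
Let $d(z)\le R$, $G\le M$, $K\ge(1+\delta)(\kappa^2+1)$ and $\mu RK\le\delta G$. Then the output of Algorithm~\ref{a:soft} is within $R(1-1/K)^{m/2}$ of $X_*$.
\end{teo}
\begin{proof}
By induction it suffices to treat one step. Let $x_*$ be a solution nearest to $z$, and put $y=z-x_*$ and $\zeta=\mu hR^2/G$. Note that $R^2\ge(\kappa^2+1)h^2$. We claim that
\begin{equation}\label{onestep}
\|y-s\|^2\le R^2-h^2+\zeta.
\end{equation}
This is enough, because $\zeta\le\mu R^3/G\le\delta R^2/K$ and $h^2=(1+\delta)R^2/K$.

If $a=h$, then $s=av$ and \eqref{onestep} follows from \eqref{gstep}. So let $a=b(z)<h$.

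1) Suppose $g(z)\ge\alpha d(z)$. Then $d(z)\le\kappa a$, and \eqref{gstep} gives $\|y-av\|\le\beta a$, where $\beta^2=\kappa^2-1+\mu h\kappa^2/G$. Also $\|s-av\|^2=t^2\|hu-av\|^2\le h^2-a^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|y-s\|^2\le\bigl(\beta a+\sqrt{h^2-a^2}\bigr)^2\le(\beta^2+1)h^2=\kappa^2h^2+\frac{\mu h}{G}\kappa^2h^2\le R^2-h^2+\zeta.
\]

2) Suppose $g(z)<\alpha d(z)$. Lemma~\ref{l:basic}(a) gives $\|y-hu\|^2\le R^2-h^2$, and \eqref{gstep} gives $\|y-av\|^2\le R^2-a^2+\zeta$. Hence
\begin{align*}
\|y-s\|^2&=(1-t)\|y-av\|^2+t\|y-hu\|^2-t(1-t)\|hu-av\|^2\\
&\le R^2-h^2+\zeta+(1-t)\bigl(h^2-a^2-t\|hu-av\|^2\bigr).
\end{align*}
The last term vanishes by the choice of $t$.
\end{proof}

\begin{cor}
Let $g$ be convex and $d(z)\le R$. With $\delta=0$, $G\le M$ and $K=\kappa^2+1$, the squared distance to $X_*$ after $m$ steps is at most $(1+\alpha^2/M^2)^{-m}R^2$. No values of $f$ are used.
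\end{cor}

For $\mu>0$, Theorem~\ref{t:soft} is local. To enter its range we use ordinary switching with geometrically decreasing steps and thresholds.

\begin{algorithm}[ht]
\caption{$\mathrm{Hard}(z,R,A,H,m)$, with $R,A>0$ and $H>1$.}\label{a:hard}
\begin{algorithmic}[1]
\FOR{$m$ steps}
\STATE if $g(z)\le AR$, set $s\gets u(z)$; otherwise set $s\gets\nabla g(z)/\|\nabla g(z)\|$ (zero if $\nabla g(z)=0$);
\STATE $z\gets\PQ\bigl(z-(R/H)s\bigr)$, \ $R\gets R\sqrt{1-H^{-2}}$;
\ENDFOR
\RETURN $z$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{l:hard}
If $d(z)\le R$ and $\mu R/2+M/H\le A\le\alpha(1-2/H)$, then the output of Algorithm~\ref{a:hard} is within $R(1-H^{-2})^{m/2}$ of $X_*$.
\end{lem}
\begin{proof}
The hypothesis implies $H\ge\max\{\kappa,2\}$. Put $h=R/H$. It suffices to show that the next point $z^+$ satisfies $d(z^+)^2\le R^2-h^2$. Let $x_*$ be a solution nearest to $z$.

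If $g(z)>AR$, then \eqref{weak} gives $\ip{\nabla g(z)}{z-x_*}>AR-\mu R^2/2\ge Mh$. So $\ip{s}{z-x_*}\ge h$, and the claim follows. If $g(z)\le AR<\alpha d(z)$, apply Lemma~\ref{l:basic}(a). In the remaining case $d(z)\le AR/\alpha\le R-2h$, so $d(z^+)\le R-h\le\sqrt{R^2-h^2}$.
\end{proof}

\section{Estimating the error of a point by counting productive steps}

Algorithm~\ref{a:soft} needs a radius $R$ and a constant $K$. Both can be found if we can measure the error of a point. For an integer $p\ge6$ put
\begin{equation}\label{par}
B=2^p,\quad T=B^8,\quad W=2^B,\quad Z=2^{B^3},\quad \delta=1/p,\quad G=1/W,\quad \rho_j=Z^{-j},
\end{equation}
and
\[
P(x)=f(x)+Tg_+(x),\qquad \Gamma(x)=P(x)-f^*.
\]
The number $B$ will bound $\kappa$, the number $W$ will bound the other constants, and $Z$ separates successive length scales. We repeatedly use the inequalities $W\ge2B^8$ and $Z\ge W^{100}$. Call $p$ \emph{admissible} if
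\[
B\ge10\kappa,\qquad \alpha\ge1/W,\qquad M\le W,\qquad \mu\le W.
\]
For admissible $p$, Lemma~\ref{l:basic}(b) gives
\begin{equation}\label{equiv}
d(x)/W\le\Gamma(x)\le W^2d(x).
\end{equation}
Moreover $G\le M$ and $WB^2/Z\le\delta G$, so Theorem~\ref{t:soft} applies whenever
\begin{equation}\label{range}
d(z)\le R\le1/Z,\qquad(1+\delta)(\kappa^2+1)\le K\le B^2.
\end{equation}

We look for the scale $\rho_j$ that is close to $d(x)$. At each scale a cheap probe ignores the constraint and descends along $f$. A probe that travels only a short way indicates that $d(x)$ is not much larger than $\rho_j$. A probe that travels far but hardly lowers $f$ allows us to discard its scale. Any other probe produces a level $f(y_j)$ noticeably below $f(x)$. We compare this level with $f^*$ by a switching run, in which productive steps keep recurring if the level is too low. Such a run is expensive, but bisection needs only $O(p)$ of them.

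\begin{algorithm}[ht]
\caption{$\mathrm{Gap}(x)$, with the parameters \eqref{par}.}\label{a:gap}
\begin{algorithmic}[1]
\FOR{$j=3,\dots,B^5$}
\STATE \emph{probe:} $z_0=x$, \ $z_{i+1}=\PQ(z_i-\rho_ju(z_i))$ for $0\le i<B^2$;
\STATE let $y_j$ minimize $f$ among $z_0,\dots,z_{B^2-1}$;
\STATE call $j$ \emph{short} if $\|z_{B^2}-x\|\le2B\rho_j$, and \emph{long} otherwise;
\ENDFOR
\STATE $\mathcal L\gets\{j:\ g(x)\le W\rho_j,\text{ and either $j$ is short or }f(y_j)\le f(x)-\rho_{j+2}\}$;
\STATE $\mathcal R\gets\{Wg_+(x)\}$;
\WHILE{$\mathcal L\ne\varnothing$}
\STATE let $j$ be a median element of $\mathcal L$, and add $\rho_{j-2}$ to $\mathcal R$;
\STATE \emph{level test:} if $j$ is long, start at $z=x$ and make $B^7$ steps of the form\\
\qquad $z\gets\PQ(z-W^3\rho_ju(z))$ if $f(z)>f(y_j)$ \quad(productive step),\\
\qquad $z\gets\PQ(z-b(z)v(z))$ if $f(z)\le f(y_j)$ \quad(nonproductive step);
\IF{$j$ is short or the test made at least $B^2$ productive steps}
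\STATE delete from $\mathcal L$ all indices $\le j$;
\ELSE
\STATE delete from $\mathcal L$ all indices $\ge j$;
\ENDIF
\ENDWHILE
\STATE $x_R\gets\mathrm{Soft}(x,R,B^2,B^6)$ for each $R\in\mathcal R$;
\RETURN $\Delta=\max\bigl\{0,\ P(x)-\min_{R\in\mathcal R}P(x_R)\bigr\}$.
\end{algorithmic}
\end{algorithm}

From now on, all constants in $O(\cdot)$ and $\asymp$ are absolute.

\begin{teo}\label{t:gap}
Algorithm~\ref{a:gap} makes $O(pB^7)$ oracle calls. If $p$ is admissible and $2^{-T}/Z<d(x)\le Z^{-3}$, then
\[
\Gamma(x)/2\le\Delta\le\Gamma(x).
\]
\end{teo}
\begin{proof}
The probes use at most $B^7$ calls. The bisection has at most $5p+1$ rounds, and $|\mathcal R|\le5p+2$. This proves the bound on the cost. The inequality $\Delta\le\Gamma(x)$ holds because $\Gamma\ge0$.

Write $d=d(x)$, let $x_*$ be a solution nearest to $x$, and define $j_*$ by $\rho_{j_*+1}<d\le\rho_{j_*}$. Then $3\le j_*\le B^5$.

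\smallskip
1) \emph{It suffices to find $R\in\mathcal R$ with}
\begin{equation}\label{goodR}
d\le R\le\min\{Z^5d,\ 1/Z\}.
\end{equation}
Indeed, \eqref{range} then holds with $K=B^2$, so $d(x_R)\le Z^5e^{-B^4/2}d\le d/Z$. By \eqref{equiv}, $\Gamma(x_R)\le W^3\Gamma(x)/Z\le\Gamma(x)/2$.

If $g(x)\ge\alpha d$, then $R=Wg_+(x)$ lies in $[d,W^2d]$ and satisfies \eqref{goodR}. So we may assume $g(x)<\alpha d$, and therefore
\begin{equation}\label{fgap}
f(x)-f^*\ge\alpha d.
\end{equation}

\smallskip
2) \emph{Initially $j_*\in\mathcal L$.} Put $\rho=\rho_{j_*}$. We have $g(x)\le Md\le W\rho$. If $f(y_{j_*})\le f^*$, then \eqref{fgap} gives $f(x)-f(y_{j_*})\ge d/W\ge\rho_{j_*+2}$. Otherwise \eqref{normal} applies with $y=x_*$ at every step of the probe, so $\|z_{B^2}-x_*\|^2\le d^2+B^2\rho^2$. Then $\|z_{B^2}-x\|\le(1+\sqrt{1+B^2})\rho\le2B\rho$, and $j_*$ is short.

\smallskip
3) \emph{A median $j\le j_*-3$ causes the deletion of the indices $\le j$.} We may assume that $j$ is long. Since $j\in\mathcal L$ and $d\le\rho_{j+3}$,
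\[
f(y_j)\le f^*+W\rho_{j+3}-\rho_{j+2}\le f^*-\rho_{j+2}/2.
\]
Consider a nonproductive step from $z$ to $z^+$. Here $f(z)\le f^*-\rho_{j+2}/2$. The Lipschitz property gives $d(z)\ge\rho_{j+3}$, and \eqref{sharp} gives $g(z)\ge\alpha d(z)$. Thus $b(z)\ge d(z)/\kappa$. If also $d(z)\le\rho_{j-1}$, then $\mu d(z)^2/G\le W^2Z^{-2}\kappa\, b(z)\le b(z)/2$, and \eqref{gstep} yields
\begin{equation}\label{contract}
d(z^+)^2\le d(z)^2-\tfrac12b(z)^2\le\Bigl(1-\frac1{2\kappa^2}\Bigr)d(z)^2.
\end{equation}

Suppose that fewer than $B^2$ steps are productive. Each of them increases $d(z)$ by at most $W^3\rho_j$. By induction, $d(z)\le d+B^2W^3\rho_j\le\rho_{j-1}$ throughout the test, so \eqref{contract} holds at every nonproductive step. Split the test into $B^2$ blocks of $B^5$ steps. Some block has no productive step, and its last step starts at a point $z$ with
\[
\rho_{j+3}\le d(z)\le\rho_{j-1}\exp\Bigl(-\frac{B^5-1}{4\kappa^2}\Bigr)\le\rho_{j-1}e^{-24B^3}<\rho_{j+3}.
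\]
This is a contradiction.

\smallskip
4) \emph{A median $j\ge j_*+3$ causes the deletion of the indices $\ge j$.} Put $\rho=\rho_j$. Then $d\ge Z^2\rho$ and $g(x)\le W\rho$. The probe stays within $B^2\rho$ of $x$, so
\[
d(z_i)\ge d/2,\qquad g(z_i)\le W(1+B^2)\rho<\alpha d/2.
\]
By \eqref{sharp}, $f(z_i)\ge f^*+\alpha d/2$ for $i<B^2$. In particular, $f(y_j)\ge f^*+\alpha d/2$. By \eqref{depth}, $\ip{u(z_i)}{z_i-x_*}\ge d/(2\kappa)$. Therefore
\[
\|z_{B^2}-x_*\|^2\le d^2-B^2\rho\Bigl(\frac d\kappa-\rho\Bigr)\le\Bigl(d-\frac{B^2\rho}{4\kappa}\Bigr)^2.
\]
Thus $\|z_{B^2}-x\|\ge B^2\rho/(4\kappa)>2B\rho$, and $j$ is long.

We count the productive steps of the level test by measuring the distance to a point close to $x$. Put
\[
h=W^3\rho,\qquad\theta=4\kappa h/d\le1,\qquad w=(1-\theta)x+\theta x_*\in Q,
\]
so that $\|x-w\|=4\kappa h$. At a productive step, $f(z)>f(y_j)\ge f^*+\alpha d/2$. By \eqref{normal} and \eqref{depth},
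\[
\ip{u(z)}{z-x}\ge-\|y_j-x\|\ge-h,\qquad\ip{u(z)}{z-x_*}\ge\frac d{2\kappa}.
\]
Hence $\ip{u(z)}{z-w}\ge-h+2h=h$, and the step decreases $\|z-w\|^2$ by at least $h^2$.

Next, weak convexity gives
\[
g(w)\le(1-\theta)g(x)+\theta g(x_*)+\tfrac\mu2\theta(1-\theta)d^2\le W\rho+2\mu\kappa hd.
\]
Recall that $h\le d\le Z^{-3}$. As long as $\|z-w\|\le Bh$, the error term in \eqref{gw} is therefore at most
\[
h\bigl(W^{-1}+2W^2\kappa d+\tfrac12W^2B^2h\bigr)\le\eta:=2h/W.
\]
A nonproductive step then increases $\|z-w\|^2$ by at most $-b(z)^2+2b(z)\eta\le\eta^2$. Since $B^7\eta^2\le h^2$, induction shows that $\|z-w\|^2\le(16\kappa^2+1)h^2\le B^2h^2$ throughout the test. Summing over all steps, we find at most $16\kappa^2+1<B^2$ productive ones.

\smallskip
5) The list $\mathcal L$ eventually becomes empty, so some round deletes $j_*$. By 3) and 4), the median of that round satisfies $|j-j_*|\le2$. As $j\ge3$, the radius $R=\rho_{j-2}\in\mathcal R$ satisfies \eqref{goodR}.
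\end{proof}

\section{A switching subgradient method that uses neither the optimal value nor the problem constants}

The method works in phases of growing length. Each phase spends a small share of its calls on a grid search over the parameters of Algorithm~\ref{a:hard}, in the spirit of \cite{RdA,ACN}. It then runs Algorithm~\ref{a:soft} in epochs and raises $K$ whenever the measured progress falls short of the prediction. Guessing a constant and checking the guess is also the approach of \cite{JTZ} for convex problems, where the check uses affine minorants. Here it uses Theorem~\ref{t:gap}.

\begin{algorithm}[ht]
\caption{Switching scheme whose only input is $x_0\in Q$.}\label{a:main}
\begin{algorithmic}[1]
\STATE $x\gets x_0$;
\FOR{phases $p=6,7,\dots$, with the parameters \eqref{par}}
\STATE \emph{search:} for all $i,j,k\in\{1,\dots,8p\}$ with $m_k:=\lfloor T/(2^{13}p^44^k)\rfloor-1\ge1$, and all $R,A\in\{2^{l/2^j}: l\in\mathbb Z,\ |l|\le2^k\}$, compute $\mathrm{Hard}(x_0,R,A,2^i,m_k)$;
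\STATE end the search by replacing $x$ with a minimizer of $P$ among $x$ and these points;
\STATE $K\gets2$, \ $m\gets\lfloor T/p^3\rfloor$, \ $\Delta\gets\mathrm{Gap}(x)$;
\FOR{$p^3$ epochs}
\STATE $z\gets\mathrm{Soft}(x,2W\Delta,K,m)$; \ if $P(z)<P(x)$, set $x\gets z$;
\STATE $\Delta'\gets\mathrm{Gap}(x)$;
\STATE if $\Delta'>2W^3(1-1/K)^{m/2}\Delta$, set $K\gets(1+\delta)K$;
\STATE $\Delta\gets\Delta'$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $x_N$ be the value of $x$ after $N$ oracle calls. For the analysis, fix $R_0>0$ and $\gamma\in[0,1)$ with
\begin{equation}\label{start}
d(x_0)\le R_0,\qquad\mu R_0\le2\gamma\alpha.
\end{equation}
Such numbers exist whenever $\mu\,d(x_0)<2\alpha$. Put
\[
\sigma=1-\gamma,\qquad\Lambda=2+|\log_2\alpha|+|\log_2R_0|,\qquad\Theta=\frac{\kappa^2\Lambda^2}{\sigma^4},\qquad r=\tfrac12\ln(1+\kappa^{-2}).
\]
We write $T_p$ for $T$ when the phase matters.

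\medskip\noindent\textbf{The cost of a phase.}
Each of the $2^9p^3$ triples $(i,j,k)$ gives at most $16\cdot4^k$ runs of $m_k+1$ calls. So the search uses at most $T/p$ calls. All calls of Gap together cost $O(p^4B^7)=O(T/p)$. The runs of Soft in the epochs make $p^3m\in[T/2,T]$ steps. Thus a phase makes only $O(T/p)$ calls besides these steps. If call number $N$ falls in a phase $p\ge7$, then $N\asymp T_p$ and $\ln N\asymp p$.

\medskip\noindent\textbf{The search.}
Suppose that $E_p:=T/(2^{31}p^4\Theta)\ge1$. Take the least integers $i,j,k$ with
\[
H:=2^i\ge8\kappa/\sigma,\qquad2^j\ge4/\sigma,\qquad2^k\ge2^j\Lambda.
\]
Then $H^24^k\le2^{16}\Theta$. All three indices lie in $\{1,\dots,8p\}$, and $m_k\ge4H^2E_p-2\ge2H^2E_p$. The grid spans $[2^{-\Lambda},2^\Lambda]$, and its ratio is at most $1+2^{-j}\le1+\sigma/4$. So it contains numbers
\[
R\in[R_0,(1+\sigma/4)R_0],\qquad A\in[(1-\sigma/2)\alpha,(1-\sigma/4)\alpha].
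\]
For these,
\[
\frac{\mu R}2+\frac MH\le\alpha(1-\sigma)\Bigl(1+\frac\sigma4\Bigr)+\frac{\alpha\sigma}8\le A\le\alpha\Bigl(1-\frac2H\Bigr).
\]
By Lemma~\ref{l:hard}, the corresponding run ends within $2R_0e^{-E_p}$ of $X_*$. The value $P(x)$ never increases within a phase, and $T\ge\kappa+1$. Hence Lemma~\ref{l:basic}(b) shows that, from the end of the search to the end of the phase,
\begin{equation}\label{search}
\Gamma(x)\le2(1+T)MR_0e^{-E_p},\qquad d(x)\le T^3R_0e^{-E_p}.
\end{equation}

Let $p_1$ be the least $p$ with $B\ge2^{10}(\kappa+\Lambda)/\sigma$. Every $p\ge p_1$ is admissible, because $\alpha\ge2^{-\Lambda}$, $M\le\kappa2^\Lambda$ and $\mu\le2\alpha/R_0\le2^\Lambda$. For such $p$ we have $\Theta\le2^{-40}B^4$, so $E_p\ge2^9B^4/p^4\ge5B^3$. Then \eqref{search} and \eqref{equiv} give, for the same part of the phase,
\begin{equation}\label{local}
\Gamma(x)\le W^3Z^{-5}\le Z^{-4},\qquad d(x)\le Z^{-3}.
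\end{equation}

\medskip\noindent\textbf{The epochs.}
Let $p\ge p_1$ and let $x^{\rm in}$ be the value of $x$ at the beginning of the phase. We claim that at any moment of the phase, with $k$ epochs completed,
\begin{equation}\label{phase}
d(x)\le\max\bigl\{2^{-T},\ d(x^{\rm in})\,e^{-r(km-9T/p)}\bigr\}.
\end{equation}
This is trivial during the search. If $d(x)\le2^{-T}/Z$ at some moment, then \eqref{equiv} and the monotonicity of $\Gamma$ give $d(x)\le W^32^{-T}/Z\le2^{-T}$ for the rest of the phase. So we may assume that this has not happened. By \eqref{local}, Theorem~\ref{t:gap} then applies to every call of Gap completed so far in the phase.

Consider an epoch with $(1+\delta)(\kappa^2+1)\le K\le B^2$. Its radius $R=2W\Delta$ satisfies $d(x)\le W\Gamma(x)\le R\le2WZ^{-4}$, so \eqref{range} holds. Therefore
\[
\Delta'\le\Gamma(z)\le W^2R(1-1/K)^{m/2}=2W^3(1-1/K)^{m/2}\Delta,
\]
and $K$ is not raised. It follows that $K$ never exceeds $(1+\delta)^2(\kappa^2+1)\le B^2$. So $K$ is raised at most $\ln(B^2)/\ln(1+1/p)\le3p^2$ times.

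In every other epoch, the new value of $\Gamma$ is at most $2\Delta'$. Thus $\Gamma$ is multiplied by at most $4W^3(1-1/K)^{m/2}$. To bound this factor, put $\omega(s)=-\ln(1-s)$ and $s_0=1/(\kappa^2+1)$. On $[0,1/2]$ we have $\omega(s)\ge s$ and $\omega'(s)\le2$. Since $1/K\ge(1-2\delta)s_0$,
\[
\omega(1/K)\ge\omega(s_0)-4\delta s_0\ge(1-4\delta)\omega(s_0)=2r(1-4/p).
\]
Also $r\ge1/(4\kappa^2)\ge25/B^2$, so $\ln(4W^3)\le3B\le rB^3\le rm/p$. The factor is therefore at most $e^{-rm(1-5/p)}$.

The first $k$ epochs thus multiply $\Gamma$ by at most
\[
e^{-r(k-3p^2)m(1-5/p)}\le e^{-r(km-8T/p)},
\]
where we used $km\le T$ and $p^2m\le T/p$. Passing from $\Gamma$ to $d$ by \eqref{equiv} costs a factor $W^3\le e^{rT/p}$. This proves \eqref{phase}.

We can now state the main result.

\begin{teo}\label{t:main}
There is an absolute constant $c$ with the following property. Let problem \eqref{problem} satisfy the assumptions of Section~2, and let $x_0$ satisfy \eqref{start}. Put $N_0=c\bigl((\kappa+\Lambda)/(1-\gamma)\bigr)^8$. Then for all $N\ge N_0$, Algorithm~\ref{a:main} satisfies
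\begin{equation}\label{mainbound}
d(x_N)^2\le\Bigl(1+\frac{\alpha^2}{M^2}\Bigr)^{-\left(N-N_0-cN/\ln N\right)}R_0^2.
\end{equation}
Moreover, for all $N\ge3$ with $N\ge c\,\Theta\ln^5N$,
\begin{equation}\label{earlybound}
d(x_N)\le R_0\exp\Bigl(-\frac{N}{c\,\Theta\ln^4N}\Bigr).
\end{equation}
\end{teo}
\begin{proof}
We have $T_{p_1}=O\bigl(((\kappa+\Lambda)/\sigma)^8\bigr)$. So for $c$ large and $N\ge N_0$, the method is in a phase $p>p_1$, with some number $k$ of epochs completed. Put
\[
S=\sum_{p_1<q<p}T_q\Bigl(1-\frac{10}q\Bigr)+km-\frac{9T_p}p.
\]
At the end of phase $p_1$ we have $d(x)\le1$ by \eqref{local}. For a complete phase, $p^3m-9T/p\ge T(1-10/p)$. Applying \eqref{phase} to the successive phases gives $d(x_N)\le e^{-rS}$. The term $2^{-T}$ in \eqref{phase} does not affect this induction, since in each phase $S\le2T$, and $r\le\frac12\ln2$.

By the count of calls above and $\sum_{q\le p}T_q/q=O(T_p/p)$,
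\[
N\le S+O(T_{p_1})+O(T_p/p)=S+O(T_{p_1})+O(N/\ln N).
\]
Finally, $1\le2^\Lambda R_0\le e^{rT_{p_1}}R_0$. Hence $d(x_N)\le R_0e^{-r(N-N_0-cN/\ln N)}$ for $c$ large, which is \eqref{mainbound}.

For \eqref{earlybound}, let $p$ be the last phase whose search has ended. Since $N\ge c$, for $c$ large this phase exists, $T_p\asymp N$ and $p\asymp\ln N$. Then $E_p\asymp N/(\Theta\ln^4N)$, and the hypothesis on $N$ gives $E_p\ge6\ln T_p$. The point $x$ does not change between the end of phase $p$ and the end of the next search. So \eqref{search} applies to $x_N$ and gives $d(x_N)\le R_0e^{-E_p/2}$.
\end{proof}

\begin{cor}\label{c:complexity}
If $\mu\,d(x_0)<2\alpha$, then $\limsup_{N\to\infty}d(x_N)^{2/N}\le M^2/(M^2+\alpha^2)$. Under \eqref{start}, $d(x_N)\le\varepsilon$ for all
\[
N\ge\bigl(2\kappa^2+1+o(1)\bigr)\ln(R_0/\varepsilon)\qquad(\varepsilon\to0),
\]
where the $o(1)$ term depends only on $\varepsilon,\alpha,M,R_0,\gamma$. For convex $g$ the starting point is arbitrary.
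\end{cor}
\begin{proof}
Use \eqref{mainbound} and the inequality $\ln(1+s)\ge2s/(2+s)$, which gives $1/r\le2\kappa^2+1$.
\end{proof}

Theorem~1 of \cite{Source} concerns an $\varepsilon$-sharp minimum. That condition implies \eqref{sharp} at every point that is not an $\varepsilon$-solution, that is, at every point with $\max\{f(x)-f^*,g(x)\}>\varepsilon$. The same algorithm covers this case without knowing $\varepsilon$.

\begin{cor}
Suppose that \eqref{sharp} is assumed only at points that are not $\varepsilon$-solutions. Then for each $N$, either one of the first $N$ queries of Algorithm~\ref{a:main} is an $\varepsilon$-solution, or the conclusions of Theorem~\ref{t:main} hold for this $N$.
\end{cor}
\begin{proof}
The proof of the bounds on $d(x_N)$ uses \eqref{sharp} only at the first $N$ query points.
\end{proof}

\begin{rem}
The factor $M^2/(M^2+\alpha^2)$ is smaller than the factor $1-C^2\alpha^2/M^2$ of \cite{Source} whenever $C^2<\kappa^2/(\kappa^2+1)$, and it is valid at all accuracies. If $f^*$ is known exactly, then $C=1$ and the factor of \cite{Source} is slightly smaller than ours. The difference amounts to replacing $\kappa^2$ by $\kappa^2+1$. Note also that \cite{Source} tracks the Lipschitz constants of $f$ and $g$ separately and uses one subgradient per step, whereas a step of Algorithm~\ref{a:soft} may use both.
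\end{rem}

\begin{rem}
The threshold $N_0$ is large. The bound \eqref{earlybound} takes effect much earlier. For fixed $\gamma$, it gives the complexity $\kappa^2\ln(R_0/\varepsilon)$ for every $\varepsilon\le R_0/2$, up to the factor $\Lambda^2$ and powers of $\ln N$. The quantity $\Lambda$ appears because the method is told neither the scale of lengths nor the scale of function values.
\end{rem}

\section{Lower bounds for the convergence rate and optimality of the admissible initial distance}

Consider any deterministic method that is given $x_0=0$ and $Q=\RR^n$, queries points $z_0,\dots,z_{N-1}$, and outputs $z_N$. It may know $f^*$, $\alpha$, $M$, $\mu$ and $d(x_0)$. Both constructions below use the resisting oracle technique of \cite{NY}. Part (a) is included as a benchmark, and we claim no novelty for it; see \cite{WZ} for references on the optimality of the Polyak step. The radius in part (b) is that of the tube without stationary points in \cite{Davis}.

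\begin{teo}\label{t:lower}
Let $N\ge1$ and $n\ge2N+2$. For every such method the following hold.
\begin{enumerate}
\item[(a)] If $0<\alpha<M$ and $R_0>0$, there is a convex problem satisfying the assumptions of Section~2 with $f^*=0$, $d(x_0)=R_0$ and $d(z_N)^2\ge(1-\alpha^2/M^2)^NR_0^2$.
\item[(b)] If $\alpha,\mu>0$ and $M\ge\sqrt5\,\alpha$, there is a problem satisfying the assumptions of Section~2 with $f^*=0$ and $d(z_N)\ge d(x_0)=2\alpha/\mu$.
\end{enumerate}
\end{teo}
\begin{proof}
(a) Scale so that $M=1$, take $g\equiv-1$, and put $r_k=R_0(1-\alpha^2)^{k/2}$. When $z_k$ is presented, for $0\le k\le N$, choose a unit vector $e_k$ orthogonal to
\[
V_k=\operatorname{span}\{z_0,\dots,z_k,e_0,\dots,e_{k-1}\}.
\]
Let $\Pi_k$ be the projection onto $V_k$, and define
\[
x_*=-\sum_{k<N}\alpha r_ke_k-r_Ne_N,\qquad
\varphi_k(x)=\bigl(\alpha^2\|\Pi_k(x-x_*)\|^2+\ip{e_k}{x-x_*}^2\bigr)^{1/2}\quad(k<N).
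\]
We have $\Pi_kx_*=-\sum_{i<k}\alpha r_ie_i$ and $\ip{e_k}{x_*}=-\alpha r_k$. So $\varphi_k$ is determined as soon as $e_k$ is chosen. Since $\|x_*-\Pi_kx_*\|=r_k$, we also have $\varphi_k(x)=\alpha\|x-x_*\|$ on $V_k$.

The function $f(x)=\max\{\alpha\|x-x_*\|,\varphi_0(x),\dots,\varphi_{N-1}(x)\}$ is convex and $1$-Lipschitz. It satisfies \eqref{sharp} with $X_*=\{x_*\}$ and $f^*=0$, and $\|x_*\|=R_0$. As $z_k\in V_j$ for $j\ge k$, we get $f(z_k)=\max_{j\le k}\varphi_j(z_k)>0$. The oracle returns this value and the normalized gradient of the first maximizing $\varphi_j$. These answers do not depend on later choices and are valid for $f$. Finally, $\|z_N-x_*\|\ge|\ip{e_N}{z_N-x_*}|=r_N$.

(b) Put $R=2\alpha/\mu$ and $f(x)=\alpha\ip{e_0}{x}$ for a unit vector $e_0$. Run the method, answering the queries about the constraint according to $g_0(x)=\alpha\sqrt{R^2+\|x\|^2}$. Then choose a unit vector $e_1$ orthogonal to $e_0,z_0,\dots,z_N$. Let $x_*=Re_1$, and let $\Pi$ be the projection onto $e_1^\perp$. Let $\chi(t)=\mu t^2/2$ for $|t|\le R$ and $\chi(t)=\mu R|t|-\mu R^2/2$ otherwise. Define
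\[
\psi(x)=g_0(\Pi x)-\chi(\ip{e_1}{x}),\qquad g(x)=\max\{\alpha\|x-x_*\|,\ \psi(x)\}.
\]
The function $g$ is $\mu$-weakly convex, and its Lipschitz constant is at most $\sqrt{\alpha^2+\mu^2R^2}=\sqrt5\,\alpha$. Since $\psi(x_*)=\alpha R-\mu R^2/2=0$, the only feasible point is $x_*$. Thus $f^*=0$ and \eqref{sharp} holds. On $e_1^\perp$ we have $g=\psi=g_0$ and $\nabla\psi=\nabla g_0$, so all the answers satisfy \eqref{weak} for $g$. Finally, $z_N\perp x_*$ gives $d(z_N)\ge R$.
\end{proof}

Since $-\ln(1-s)\le s/(1-s)$, part (a) shows that a dimension-free guarantee $d(z_N)\le\varepsilon$ requires at least $(2\kappa^2-2)\ln(R_0/\varepsilon)$ calls. By Corollary~\ref{c:complexity}, Algorithm~\ref{a:main} exceeds this by at most $(3+o(1))\ln(R_0/\varepsilon)$ calls, whatever the value of $\kappa$.

\section{Conclusion}

For a quasiconvex objective with a weakly convex constraint and a conditional sharp minimum, linear convergence to the exact solution set requires no information about $f^*$, $\alpha$, $M$, $\mu$ or the target accuracy. Compared with \cite{Source}, the admissible initial distance grows from $C\alpha/\mu$ to the best possible value $2\alpha/\mu$. Asymptotically, the missing information costs at most three additional oracle calls for each reduction of the distance by a factor $e$, out of about $2M^2/\alpha^2$.

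Algorithm~\ref{a:main} is designed to establish a complexity bound. Its constants are large, and we have not tested it numerically. Two questions remain open here. The first is the exact optimal factor for unknown $f^*$, which lies between $1-\alpha^2/M^2$ and $1-\alpha^2/(M^2+\alpha^2)$. The second is whether the threshold $N_0$ can be lowered from order $\kappa^8$ to nearly $\kappa^2$.

\end{document}
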